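# FILTERS DETERMINE THE HIGH-ACCURACY COMPLEXITY OF FAMILIES OF NONCONVEX PROBLEMS UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the evaluations needed to find $\epsilon$-KKT points of $\min\{f(x):c(x)=b\}$ for all $b$ in a given set $B$ of $N$ points of the unit ball. The first and second derivatives are bounded, $f$ is bounded below, the Jacobian has uniformly full rank, and the number of variables is unrestricted. Let $\Gamma$ be the largest product of size and margin of a filter of affine functions of bounded slope on $B$. For **every** $B$, and for $\epsilon$ below a constant times $N^{-2}$, the worst-case count lies between $\Gamma\epsilon^{-2}$ and $\Gamma\log^3(2N)\epsilon^{-2}$, up to constants independent of $B$ and of the dimensions. A deterministic composite-step like method attains the upper bound. The lower bound holds for all randomized methods.

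The same characterization, with $\epsilon^{-(p+1)/p}$, holds for $p$th order methods on smooth unconstrained families whose values are coupled through an arbitrary normalized compact convex set. In that generality at least one logarithm is necessary. For $m\ge3$ constraints and the same range of $\epsilon$, the hardest $B$ costs $\Theta(N^{1-2/m}\epsilon^{-2})$, with no logarithm.

*Key words:* Composite-step like methods, Filters, Equality constraints, Warm starts, Evaluation complexity, Lower bounds.

## 1. Introduction

We are given distinct points $B=\{b_1,\dots,b_N\}$ in the unit ball of $R^m$ and must solve the $N$ problems

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&c(x)=b_i,\end{array}\qquad i=1,\dots,N,\tag{1.1}$$

where $f:R^n\to R$ and $c:R^n\to R^m$ are smooth and possibly nonconvex. Norms are Euclidean or induced by Euclidean norms. Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and put

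$$A^+=A^T(AA^T)^{-1},\qquad \lambda=(A^+)^Tg,\qquad \hat g=g-A^T\lambda .$$

A point is *$\epsilon$-KKT* for problem $i$ if $\|c(x)-b_i\|\le\epsilon$ and $\|\hat g(x)\|\le\epsilon$.

One such problem needs about $\epsilon^{-2}$ evaluations in the worst case [3, 10]. We ask how many independent problems the family (1.1) is worth. The method comes from composite steps and the answer is stated in terms of filters, so we introduce these in turn.

### 1.1 Composite-Step Like Methods and Warm Starts

Nie [16] treats the normal and tangential components of a step as separate steps, and discusses how many tangential steps should accompany a normal step. Tangential steps work on the level set of $c$ through the current point. A normal step of Vardi's type [18] moves towards another level set. For (1.1) the balance between them becomes a global question: how much descent must be repeated because the level set keeps changing?

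If each problem starts from the preceding solution, the repeated descent is at most a constant times the length of the route through $B$. For fixed $m$, the shortest route has length of order $N^{1-1/m}$ in the worst case [5]. We shall see that this is not the right measure.

For convex problems there are bounds for solution paths [8], and for warm starts from stored solutions under assumptions such as strong convexity [17]. For nonconvex problems, Cristofari et al. [4] bound the work needed to make a generated set of points Pareto stationary. Their hypervolume argument is related to the area argument in [16, Lemma 2]. These results do not determine the cost of a prescribed nonconvex family.

### 1.2 Filter Technique

A filter is a set of vectors none of which dominates another. The vectors have two components in [7] and many in [9]. We use one component for each problem, and a stronger form of nondominance.

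Write $\mathbf 1$ for the vector of ones.

**Definition 1.** *A coupling is a nonempty compact convex set $\mathcal K\subset R^N$ such that $\max_i\ell_i-\min_i\ell_i\le1$ for all $\ell\in\mathcal K$. The elements of $\mathcal K+R\mathbf 1$ are called profiles.*

A profile lists the merit values of one point for all $N$ problems. The coupling that belongs to (1.1) is

$$\mathcal K_B=\{(u^Tb_1,\dots,u^Tb_N):\|u\|\le1/2\}.$$

**Definition 2.** *A filter of margin $d\ge0$ is a collection of profiles $(\ell^j)_{j\in I}$, with $I\subset\{1,\dots,N\}$, such that*

$$\ell^j_i\ge\ell^i_i+d\qquad\text{for all distinct } i,j\in I.\tag{1.2}$$

Thus each entry beats all the others by $d$ on its own problem. The condition resembles the star number of learning theory [12].

Adding (1.2) for $(i,j)$ and $(j,i)$ shows that $d\le1$ when $|I|\ge2$. For $2\le k\le N$, let $d_k$ be the largest margin of a filter with $k$ entries; it exists by compactness. Put $d_1=1$ and define

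$$\Gamma=\max_{1\le k\le N}kd_k,\qquad 
\Lambda=\sum_{J=0}^{\lfloor\log_2N\rfloor}\Big(\sum_{j=0}^J\sqrt{2^jd_{2^j}}\Big)^2 .\tag{1.3}$$

Then $1\le\Gamma\le N$ and $\Lambda\le\Gamma\log_2^3(2N)$.

Let $E(B,\epsilon)$ be the worst-case number of evaluations needed for (1.1). The worst case is over all $n$ and all $f,c$ with bounded derivatives, a bounded initial gap and a uniformly full rank Jacobian (Assumption 1). Our main result, Theorem 4, states that for every $B$

$$C^{-1}\Gamma\epsilon^{-2}\le E(B,\epsilon)\le C\,\Gamma\log^3(2N)\,\epsilon^{-2}\qquad\text{if }0<\epsilon\le1/(CN^2).$$

Here $C$ depends only on the regularity bound in the assumption. The theorem also covers unconstrained families with Lipschitz $p$th derivatives and any coupling (Assumption 2), with $\epsilon^{-(p+1)/p}$ in place of $\epsilon^{-2}$. So, up to logarithms, a filter with a large product of size and margin is the only obstacle to sharing work among the problems.

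Section 2 gives the algorithm. Section 3 proves the upper and lower bounds. Section 4 evaluates them for several families and states what remains open.

## 2. Motivation

For a single problem we take either a tangential or a normal step, as in [16]. The switching test is of the kind used in [11]. The constants $\alpha,\theta,\rho,M$ are fixed in (3.1).

**Algorithm 1.** *Composite-Step Like Solver for Problem $i$*

1. Compute $r=c(x)-b_i$ and $\hat g$. If $\|r\|\le\epsilon$ and $\|\hat g\|\le\epsilon$, return $x$.
2. If $\|r\|\le\theta\|\hat g\|$, take the tangential step $s=-\alpha\hat g$. Otherwise take the normal step $s=-\alpha A^+r$.
3. Set $x:=x+s$ and go to 1.

Progress is measured by Fletcher's merit function [6], shifted by a constant and scaled:

$$V_i(x)=\frac1M\Big[f(x)-\lambda(x)^T(c(x)-b_i)+\frac\rho2\|c(x)-b_i\|^2-\frac\rho2\|b_i\|^2\Big].\tag{2.1}$$

This is affine in $b_i$, and one evaluation gives the whole vector $V(x)$.

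Suppose that $b_i$ is a convex combination of other points of $B$. Then, whatever the multiplier is, one of those points has a merit value no larger than $V_i(x)$, and moving there creates no extra descent. A similar choice of sign drives the game of Kohn and Serfaty [14]. The difficulty is to keep finding cheap moves that lead to unsolved problems.

We describe the moves by a Markov chain. A *balanced generator* on an index set $S$ is a matrix $Q\in R^{S\times S}$ with nonnegative off-diagonal entries and $Q\mathbf 1=Q^T\mathbf 1=0$. Vectors are restricted to $S$ when necessary. Put

$$\kappa_i(Q)=\max_{\ell\in\mathcal K}(Q\ell)_i ,$$

the largest rate at which a profile can rise on leaving $i$. For $\mathcal K_B$ it equals $\frac12\|\sum_jQ_{ij}b_j\|$. With $\mathrm{Id}$ the identity matrix, consider the convex program

$$\begin{array}{ll}\text{minimize}&\operatorname{tr}\big(\mathrm{Id}-\tfrac12(Q+Q^T)\big)^{-1}\\[2pt] \text{subject to}&Q\text{ is a balanced generator on }S,\quad \sum_{i\in S}\kappa_i(Q)\le|S|.\end{array}\tag{2.2}$$

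The constraint makes the moves cheap on average, and the objective penalizes returns. The matrix $Q=0$ is feasible. Since $-(Q+Q^T)$ is a graph Laplacian, the objective is well defined and its infimum $\omega(S)$ is at least one.

**Algorithm 2.** *Solving Half of the Problems in $S$*

0. Take a feasible $Q$ for (2.2) with value at most $2\omega(S)$. Set $G=(\mathrm{Id}-Q)^{-1}$, $\kappa=\kappa(Q)$ and $D=\emptyset$.
1. Compute the prices $\psi=G(\kappa+4\cdot\mathbf 1_D)$, where $\mathbf 1_D$ is the indicator vector of $D$.
2. Choose $i$ minimizing $V_i(x)+\psi_i$ over all of $S$.
3. Solve problem $i$ from $x$. Record the result, make it the new $x$, and add $i$ to $D$.
4. If $|D|<|S|/2$, go to 1. Otherwise return $x$ and $D$.

**Algorithm 3.** *Solving the Family*

Step 0: Set $x=x_0$ and $S=\{1,\dots,N\}$.

Step 1: Run Algorithm 2 and set $S:=S\setminus D$.

Step 2: If $S\ne\emptyset$, go to Step 1. Otherwise stop.

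The algorithm has three useful properties.

(1) It is deterministic, and every problem starts from the preceding solution.

(2) Program (2.2) uses no evaluations, and neither $\Gamma$ nor the $d_k$ need be known.

(3) Algorithms 2 and 3 apply to any coupling and any solver, provided that $V(x)$ is always a profile.

## 3. The Complexity of the Algorithm

We treat two classes of problems. Fix $L\ge4$ and an integer $p\ge1$.

**Assumption 1.** *In (1.1), $f$ and $c$ are twice continuously differentiable and $\|c(x_0)\|\le1$. On $X=\{x:\|c(x)\|\le3\}$:*

*(1) the first and second derivatives of $f$ and $c$ have norm at most $L$;*

*(2) $AA^T\succeq L^{-2}\,\mathrm{Id}$;*

*(3) $f\ge f(x_0)-L$.*

**Assumption 2.** *The functions $f_1,\dots,f_N:R^n\to R$ have $1$-Lipschitz $p$th derivatives and satisfy $f_i(x_0)-\inf f_i\le1$. For every $x$, the vector $V(x)=(f_1(x),\dots,f_N(x))$ is a profile of the coupling $\mathcal K$.*

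Under Assumption 1, an evaluation returns $f,c,g,A$ at one point, and a solution is an $\epsilon$-KKT point. Under Assumption 2, an evaluation returns the values and first $p$ derivatives of all $f_i$ at one point, and a solution of problem $i$ is a point with $\|\nabla f_i\|\le\epsilon$.

Let $E(B,\epsilon)$ and $E_p(\mathcal K,\epsilon)$ be the least numbers of evaluations with which some method solves all $N$ problems, with probability at least $1/2$, for every $n$ and every instance of the respective class. The method knows the class. It may be randomized and may return points that it has not evaluated.

We begin with the solver. Complexity arguments based on Fletcher's function are known [10], and we include the short one needed here. Put

$$\begin{gathered}L_1=3L^4,\qquad \rho=LL_1+1,\qquad L_2=L^3+LL_1+2\rho L^2,\\ \theta=\frac1{4L_1},\qquad\alpha=\frac1{4L_2L^2},\qquad M=2(L^2+2\rho).\end{gathered}\tag{3.1}$$

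**Lemma 1.** *Under Assumption 1, start Algorithm 1 at a point with $\|c(x)\|\le2$. Then all iterates satisfy $\|c(x)\|\le2$, each $V(x)$ is a profile of $\mathcal K_B$, and each step decreases $V_i$ by at least $\alpha\theta^2\epsilon^2/(2M)$.*

*Proof.* On $X$ we have $\|A^+\|\le L$, $\|\lambda\|\le L^2$ and $\|\hat g\|\le L$. Differentiating $AA^T\lambda=Ag$ in a direction $s$ gives

$$AA^T\,D\lambda[s]=DA[s]\hat g+A(\nabla^2f\,s-DA[s]^T\lambda),$$

so $\|D\lambda\|\le L_1$.

Let $\|c(x)\|\le2$. Then $\|r\|\le3$, and either step has length less than $1/L$. As $\|A\|\le L$ on $X$, the segment from $x$ to $x+s$ stays in $X$. A normal step gives
$$\|c(x+s)\|\le2(1-\alpha)+\alpha+\tfrac92L^3\alpha^2\le2 .$$
A tangential step gives $\|c(x+s)\|\le1+\theta L+\frac12L^3\alpha^2\le2$.

Mark values at $x+s$ by a prime. Then

$$\begin{aligned}M(V_i'-V_i)&=[f'-f-\lambda^T(r'-r)]-(\lambda'-\lambda)^Tr'+\tfrac\rho2(\|r'\|^2-\|r\|^2)\\&\le\hat g^Ts+\rho\, r^TAs+L_1\|r\|\|s\|+L_2\|s\|^2 .\end{aligned}$$

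For a tangential step, $As=0$ and $\|r\|\le\theta\|\hat g\|$. The last line is then at most $-\alpha\|\hat g\|^2/2$, and $\|\hat g\|>\epsilon$.

For a normal step, $\hat g^Ts=0$, $As=-\alpha r$ and $\|s\|\le\alpha L\|r\|$. The last line is then at most $-\alpha\|r\|^2/2$, and $\|r\|>\theta\epsilon$.

Finally, the slope of (2.1) in $b_i$ is $(\lambda-\rho c)/M$, which has norm at most $1/2$. ∎

The next lemma is the main step. It turns the absence of a large filter into a transition matrix that is both spread out and cheap for all profiles. We use the Caro–Wei inequality [1]: every finite simple graph has an independent set of size at least $\sum_i1/(1+\deg i)$.

**Lemma 2.** *Let $|S|=\nu$ and $1\le k\le\nu$. There is a doubly stochastic matrix $P$ on $S$ with*

$$\|P\|_F^2\le20k,\qquad\sum_{i\in S}\kappa_i(P-\mathrm{Id})\le20\nu d_k .$$

*Proof.* Take $d>d_k$ and $\gamma=k/(\nu d)$. For doubly stochastic $P$ and $(\ell^i)_{i\in S}\in\mathcal K^S$, consider

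$$\mathcal E=\|P\|_F^2+\gamma\sum_{i,j}P_{ij}(\ell^i_j-\ell^i_i).$$

This function is convex in $P$ and affine in $(\ell^i)$, and both domains are compact and convex. By the minimax theorem it has a saddle point, which we fix. Maximizing over each $\ell^i$ separately shows that its value is

$$\mathcal E=\|P\|_F^2+\gamma\sum_i\kappa_i(P-\mathrm{Id}).\tag{3.2}$$

The optimality conditions for $P$ give multipliers $y_i,y_j'$ such that

$$2P_{ij}+\gamma(\ell^i_j-\ell^i_i)\ge y_i+y'_j,\tag{3.3}$$

with equality when $P_{ij}>0$. Put $u_i=y_i+y_i'$. Taking $j=i$ gives $u_i\le2$. Multiplying (3.3) by $P_{ij}$ and summing gives

$$\mathcal E+\|P\|_F^2=\sum_iu_i.\tag{3.4}$$

Define the profiles $\tilde\ell^i=\ell^i-\big(\ell^i_i+(y_i-y_i')/(2\gamma)\big)\mathbf 1$. Then (3.3) becomes

$$\gamma(\tilde\ell^i_j-\tilde\ell^j_j)\ge\tfrac12(u_i+u_j)-2P_{ij}.\tag{3.5}$$

Form a graph on $U=\{i:u_i\ge2\gamma d\}$ by joining distinct $i,j$ when
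$$\max\{P_{ij},P_{ji}\}>(u_i+u_j)/8 .$$
If $i$ and $j$ are not joined, the right side of (3.5) is at least $(u_i+u_j)/4\ge\gamma d$. So every independent set carries a filter of margin $d$. As $d>d_k$, it has at most $k$ vertices.

Every neighbour $j$ of $i$ satisfies $P_{ij}+P_{ji}>u_i/8$, and $\sum_j(P_{ij}+P_{ji})=2$. Hence $1+\deg i\le1+16/u_i\le18/u_i$. The Caro–Wei inequality now gives $\sum_{i\in U}u_i\le18k$. The other indices contribute at most $2\gamma d\nu=2k$ to (3.4). Therefore $\mathcal E\le20k$.

Both terms in (3.2) are nonnegative. For the second, note that $\sum_i((P-\mathrm{Id})\ell)_i=0$ for any fixed $\ell\in\mathcal K$. This proves the two bounds with $d$ in place of $d_k$. Let $d\downarrow d_k$ and take a limit point of the matrices. ∎

We now combine the scales.

**Lemma 3.** *Let $J=\lfloor\log_2|S|\rfloor$. Then $\omega(S)\le3280\big(\sum_{j=0}^J\sqrt{2^jd_{2^j}}\big)^2$.*

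*Proof.* Choose $t_j>\sqrt{2^jd_{2^j}}$ and put $\Theta=\sum_{j=0}^Jt_j\ge1$. Let $P_j$ be given by Lemma 2 with $k=2^j$, and set

$$Q=\sum_{j=0}^Jw_j(P_j-\mathrm{Id}),\qquad w_j=\frac{2^j}{20\,\Theta t_j}.$$

Each $\kappa_i$ is sublinear, so $\sum_i\kappa_i(Q)\le|S|\sum_jt_j/\Theta=|S|$. Thus $Q$ is feasible for (2.2).

Denote symmetric parts by a bar. Every $\mathrm{Id}-\bar P_j$ is positive semidefinite, so $-\bar Q\succeq w_j(\mathrm{Id}-\bar P_j)$ for each $j$. Since $\|\bar P_j\|_F^2\le20\cdot2^j$, at most $80\cdot2^j$ eigenvalues of $\bar P_j$ exceed $1/2$. Hence the $r$th smallest eigenvalue of $-\bar Q$ is at least $w_j/2$ when $r>80\cdot2^j$.

Grouping the indices as $r\le80$ and $80\cdot2^j<r\le80\cdot2^{j+1}$ gives

$$\operatorname{tr}(\mathrm{Id}-\bar Q)^{-1}\le80+\sum_{j=0}^J\frac{160\cdot2^j}{w_j}=80+3200\,\Theta^2 .$$

Let each $t_j$ decrease to $\sqrt{2^jd_{2^j}}$. ∎

The total descent can now be bounded without any assumption on which solutions the solver returns.

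**Theorem 1.** *Let $\mathcal K$ be any coupling. In Algorithm 3, let $i_t$ be the $t$th index chosen, $V^0$ the initial profile and $V^t$ the profile after the $t$th call of the solver. The profile $V^t$ may depend arbitrarily on the history, including $i_t$. Then every index is chosen exactly once, and*

$$\sum_{t=1}^N\big(V^{t-1}_{i_t}-V^t_{i_t}\big)\le\min_iV^0_i-\min_iV^N_i+C\Lambda ,\tag{3.6}$$

*where $C$ is an absolute constant.*

*Proof.* Consider one run of Algorithm 2. The matrix $G=\int_0^\infty e^{-t}e^{tQ}dt$ is doubly stochastic, and $QG=GQ=G-\mathrm{Id}$.

Let $i$ minimize $V+\psi$ over $S$. Since $Q$ is a generator and $QV\le\kappa$,

$$0\le\big(Q(V+\psi)\big)_i\le\kappa_i+(\psi-\kappa-4\cdot\mathbf 1_D)_i=\psi_i-4(\mathbf 1_D)_i .$$

On the other hand, $V_i+\psi_i$ is at most the mean of $V+\psi$ over $S$. The mean of $V$ is at most $V_i+1$, and the mean of $\psi$ is at most $1+4|D|/|S|<3$. Hence $\psi_i<4$, and so $i\notin D$.

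Let $\Omega=\min_S(V+\psi)$, with $\psi$ updated whenever $D$ changes. The $t$th call raises $\psi_{i_t}$ by $4G_{i_ti_t}$. Bounding the new minimum by its value at $i_t$ gives

$$\Omega_{\rm new}\le\Omega_{\rm old}-\big(V^{t-1}_{i_t}-V^t_{i_t}\big)+4G_{i_ti_t}.\tag{3.7}$$

Write $\min V$ for the minimum over all $N$ components. At the start of the run, $\Omega\le\min V+2$. At all times $V+\psi\ge V+GQV=GV$, so $\Omega\ge\min V$. Summing (3.7), the descent during the run is at most

$$\min V_{\rm start}-\min V_{\rm end}+2+4\operatorname{tr}G .$$

To bound the trace, put $H=\mathrm{Id}-\bar Q$. For any $v$ and $y=Gv$,
$$y^THy=v^Ty\le(v^TH^{-1}v)^{1/2}(y^THy)^{1/2}.$$
Thus $v^TGv\le v^TH^{-1}v$, and $\operatorname{tr}G\le2\omega(S)$. In particular $2+4\operatorname{tr}G\le10\,\omega(S)$.

Each run replaces $|S|$ by $\lfloor|S|/2\rfloor$. Therefore $\lfloor\log_2|S|\rfloor$ takes each of the values $0,\dots,\lfloor\log_2N\rfloor$ once. Summing over the runs and using Lemma 3 gives (3.6). ∎

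**Theorem 2.** *Let $0<\epsilon\le1$.*

*(a) Under Assumption 1, Algorithm 3 with Algorithm 1 uses at most $C_L\Lambda\epsilon^{-2}$ evaluations, where $\Lambda$ is computed from $\mathcal K_B$.*

*(b) Under Assumption 2, Algorithm 3 with the regularized Taylor solver below uses at most $N+C_p\Lambda\epsilon^{-(p+1)/p}$ evaluations.*

*The constants depend only on $L$ and only on $p$, respectively.*

*Proof.* (a) On $\{\|c\|\le2\}$, the difference $V_i-f/M$ is bounded in terms of $L$. So $V_i$ is bounded below, each call terminates by Lemma 1, and $\min V^0-\min V^N$ is bounded above in terms of $L$. Divide (3.6) by the decrease in Lemma 1. There is one evaluation per step and one at $x_0$.

(b) We use the solver of [2] with a fixed regularization weight. While $\|\nabla f_i(x)\|>\epsilon$, take a step $s$ minimizing the $p$th Taylor polynomial of $f_i$ plus $2\|s\|^{p+1}/(p+1)!$. Taylor's theorem and optimality of $s$ give

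$$f_i(x+s)\le f_i(x)-\frac{\|s\|^{p+1}}{(p+1)!},\qquad\|\nabla f_i(x+s)\|\le3\|s\|^p .$$

So every step of a call, except possibly the last, decreases $f_i$ by at least $(\epsilon/3)^{(p+1)/p}/(p+1)!$. Also $\min V^0-\min V^N\le1$. Apply (3.6). ∎

We turn to the lower bound. Its building block is a randomly rotated chain, an idea we take from Carmon et al. [3]. We prove the version that we need.

Fix smooth nondecreasing functions $\chi:R\to[0,1]$ and $\Phi:R\to[0,6]$ such that

- $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[3/4,\infty)$;
- $\Phi'=2$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$.

For $\varrho\ge1$ put

$$\zeta(z)=1-\chi\Big(\frac{\|z\|}{2\varrho}\Big),\qquad q(z)=\varrho\sqrt{\varrho^2+\|z\|^2}-\varrho^2 .$$

**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $T\ge1$ and $\varrho=C_0\sqrt T$. Let $u_1,\dots,u_t$ be orthonormal, with $t\le T$, and write $z_j=u_j^Tz$. Put*

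$$h_1=\Phi(z_1),\qquad h_j=\chi(z_{j-1})\Phi(z_j)\ \ (j\ge2),\qquad H=\zeta\sum_j\beta_jh_j,\qquad|\beta_j|\le1 .$$

*(a) We have $|H|\le6T$. The gradients of $H$ and $q$ are $O(\sqrt T)$. For $r\ge2$, their $r$th derivatives are bounded by constants depending only on $r$.*

*(b) If all $\beta_j=1$, then $\|\nabla(q-H)(z)\|>1/2$ whenever $\|z\|\ge\varrho$ or some $z_j<1$.*

*Proof.* For a unit vector $v$ and $r\ge1$, the $r$th derivative of $h_j$ along $v$ is at most $C_r(|v_{j-1}|+|v_j|)^r$ in absolute value, where $v_j=u_j^Tv$ and $v_0=0$. The sum over $j$ is $O(\sqrt T)$ for $r=1$ and is bounded for $r\ge2$. Also $\|D^r\zeta\|\le C_r\varrho^{-r}$ and $\|D^rq\|\le C_r\varrho^{2-r}$. Leibniz's rule gives (a). It also gives $\|\nabla H\|\le C_1\sqrt T$ with $C_1$ independent of $C_0\ge1$.

Take $C_0=\sqrt2(C_1+1)$. If $\|z\|\ge\varrho$, then $\|\nabla q\|\ge\varrho/\sqrt2\ge\|\nabla H\|+1$.

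If $\|z\|<\varrho$, then $\zeta=1$ near $z$ and $\nabla q=az$ with $1/\sqrt2\le a\le1$. For the first $j$ with $z_j<1$,
$$u_j^T\nabla(q-H)\le az_j-\Phi'(z_j).$$
This is at most $-1$ if $|z_j|<1$, and at most $-1/\sqrt2$ if $z_j\le-1$. ∎

We prove the lower bound for filters with some extra structure, which will be useful in Section 4.

**Definition 3.** *A nested filter consists of a filter $(\ell^j)_{j\in I}$ of margin $d\in(0,1]$, a family $\mathcal L$ of nonempty proper subsets of $I$, any two of which are disjoint or nested, and numbers $a_S\ge0$ such that*

$$\ell^j_i-\ell^i_i\ge\sum_{S\in\mathcal L:\ j\in S,\ i\notin S}a_S\qquad\text{for all distinct }i,j\in I.\tag{3.8}$$

*Its weight is $W=1+\sum_{S\in\mathcal L}a_S$.*

**Theorem 3.** *There is a constant $C_p$ such that, if $\mathcal K$ has a nested filter of margin $d$ and weight $W$, and $0<\epsilon\le d/(C_pN)$, then*

$$E_p(\mathcal K,\epsilon)\ge C_p^{-1}W\epsilon^{-(p+1)/p}.$$

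*If $\mathcal K=\mathcal K_B$, the statement with $p=1$ also holds for $E(B,\epsilon)$. Both bounds remain true when evaluations return derivatives of all orders.*

*Proof.* We give each problem in $I$ a hidden chain. Extra variables force a solution of that problem to use its chain, and let one evaluation advance only one chain.

*(1) Normalization.* For $j,l\in I$ and every index $i$,
$$\ell^j_i\le\ell^j_j+1\le\ell^l_j+1\le\ell^l_i+2 .$$
Fix $j_0\in I$. Replace each $\ell^j$ by the profile $(\ell^j+3\ell^{j_0})/4$, and divide $d$ and all $a_S$ by four. Then (1.2) and (3.8) still hold, and $|\ell^j_i-\ell^l_i|\le1/2$.

Add $I$ to $\mathcal L$ with $a_I=1$. Now $\sum_Sa_S\ge W/4$ and $|\mathcal L|\le2N$. The proper members of $\mathcal L$ that contain a given $j$ are nested, so they all omit some $i\in I$. By (3.8), $\sum_{S\ni j}a_S\le2$.

*(2) The functions.* Let $\sigma$ be a large constant depending only on $p$, and put

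$$\eta=(\sigma\epsilon)^{1/p},\qquad\delta=2\epsilon\eta,\qquad\mu=\frac1{24\max\chi'}\le\frac1{96}.$$

The constant $C_p$ is chosen after $\sigma$, so we may assume $\eta\le1$.

Give each $S\in\mathcal L$ an ordered list of $\lfloor\mu a_S/\delta\rfloor$ *links*. Write $S_e$ for the set that owns link $e$. The *path* of $i\in I$ is the concatenation of the lists of the sets containing $i$, from the largest set to the smallest. A link has the same predecessor $e^-$, or none, on every path containing it.

Let $T$ be the greatest path length and $Z$ the number of links. For $C_p$ large we have $T\ge1$ and

$$\delta T\le2\mu\le\frac1{48},\qquad Z\ge\frac{\mu W}{4\delta}-2N\ge\frac{\mu W}{8\delta}.\tag{3.9}$$

Choose uniformly random orthonormal vectors $u_e\in R^{n'}$, one for each link. Put $z_e=u_e^Tz$ and $h_e=\chi(z_{e^-})\Phi(z_e)$, omitting the first factor when $e$ has no predecessor. Take $\varrho,\zeta,q$ from Lemma 4.

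The variables are $x=(w,\xi)\in R^I\times R^{n'}$, with $x_0=0$. Write $k=|I|$ and

$$z=\xi/\eta,\qquad\pi_j=\frac{\exp(w_j/\sigma)}{\sum_l\exp(w_l/\sigma)},\qquad\pi(S)=\sum_{j\in S}\pi_j .$$

For $i=1,\dots,N$ define

$$f_i(x)=\sum_{j\in I}\pi_j\ell^j_i-\frac d{8k}\sum_{j\in I}\log(k\pi_j)+\delta\Big[q(z)-\zeta(z)\sum_e\chi(\pi(S_e))\,h_e(z)\Big].\tag{3.10}$$

Call $e$ *open* at $w$ if $\pi(S_e)>1/2$. Two sets of mass above $1/2$ intersect, so the open links form an initial part of one path. For every other link, $\chi(\pi(S_e))$ vanishes at $w$ together with all its derivatives.

*(3) The assumptions hold.* Only the first term of (3.10) depends on $i$, and it is a convex combination of profiles. So $(f_i(x))_i$ is a profile.

The second term is nonnegative and vanishes at $0$, and the same holds for $q$. Hence $f_i(0)-\inf f_i\le1/2+6\delta T\le1$.

As functions of $w/\sigma$, the first two terms of (3.10) and the functions $\chi(\pi(S))$ have derivatives of each positive order bounded independently of $k$. This follows by repeatedly applying $D\pi_j[v]=\pi_j(v_j-\sum_l\pi_lv_l)$. Each differentiation in $w$ therefore contributes a factor $1/\sigma$.

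Any $w$-derivative of the sum over links involves only one path, so Lemma 4(a) bounds its derivatives in $z$. Moreover,

$$\delta T\le1,\qquad\delta\sqrt T/\eta\le\sqrt{2/\sigma},\qquad\delta/\eta^r\le2/\sigma\quad(2\le r\le p+1).$$

It follows that all derivatives of $f_i$ of orders $1,\dots,p+1$ are $O(\sigma^{-1/2})$, with constants depending only on $p$. For large $\sigma$, Assumption 2 holds.

For (1.1), take $p=1$. Each $\ell^j$ is the restriction to $B$ of an affine function $\ell^j(y)$ with slope of norm at most $1/2$. After the normalization, these slopes differ by at most $1/4$. Add a variable $y\in R^m$, put $c(w,\xi,y)=y$, and define $f$ by (3.10) with $\ell^j(y)$ in place of $\ell^j_i$.

For $\|y\|\le3$, the values $\ell^j(y)$ differ from each other by at most $3/2$, and each differs from $\ell^j(0)$ by at most $3/2$. The estimates above then give Assumption 1 with $L=4$. Here $\hat g$ is the gradient in $(w,\xi)$.

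*(4) A solution of problem $i\in I$ must complete its path.* Regard the first and third terms of (3.10) as a function of $\pi$, and let $\gamma_j$ be its partial derivative in $\pi_j$. Sets containing both $i$ and $j$ cancel in $\gamma_j-\gamma_i$. Sets containing $i$ but not $j$ contribute a nonnegative amount. So, by (3.8), for $j\ne i$,

$$\gamma_j-\gamma_i\ge\ell^j_i-\ell^i_i-6\mu(\max\chi')\sum_{S:\ j\in S,\ i\notin S}a_S\ge\tfrac34d .$$

In the constrained case, a solution has $\|y-b_i\|\le\epsilon\le d$, which changes this bound by at most $d/4$. In both cases $\gamma_j-\gamma_i\ge d/2$.

If $\pi_i\le3/4$, then

$$\sigma\frac{\partial f_i}{\partial w_i}=\pi_i\Big(\gamma_i-\sum_j\pi_j\gamma_j\Big)+\frac d8\Big(\pi_i-\frac1k\Big)\le-\frac d2\pi_i(1-\pi_i)+\frac d8\pi_i-\frac d{8k}\le-\frac d{8k}.$$

For $C_p$ large we have $d/(8k\sigma)>\epsilon$, so such a point is not a solution.

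If $\pi_i>3/4$, then $\chi(\pi(S_e))$ equals one on the path of $i$ and zero elsewhere. Since $\delta/\eta=2\epsilon$, Lemma 4(b) shows that every solution satisfies

$$\|z\|<\varrho,\qquad z_e\ge1\ \text{ for every link }e\text{ on the path of }i.\tag{3.11}$$

*(5) An evaluation reveals at most one link.* Suppose that a method makes fewer than $Z$ evaluations. Run it against the following modified oracle, extending the method arbitrarily to inconsistent answers. Initially no link is revealed. At each query, the oracle reveals the first open link that is still unrevealed, if there is one. It then answers with the sum in (3.10) restricted to the revealed links.

The revealed links always form an initial part of each path. Each query or returned point depends only on the random seed and on the vectors revealed earlier. Given these, each unrevealed $u_e$ is uniform on the unit sphere of a subspace of dimension at least $n'-Z$. If the point has $\|z\|\le2\varrho$, Chebyshev's inequality gives

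$$\Pr(|z_e|\ge1/2)\le16\varrho^2/(n'-Z).$$

There are at most $Z+N$ points and $Z$ links. Take $n'$ so large that, with probability at least $3/4$, every such point has $|z_e|<1/2$ for all links unrevealed when it is chosen.

On this event the modified and true answers agree, to all orders. For $\|z\|>2\varrho$ this holds because $\zeta$ vanishes nearby. Otherwise, an omitted link is either not open or has a predecessor that was unrevealed before the query. In the second case $\chi(z_{e^-})$ vanishes near the query. By induction, the two runs coincide.

At the end some link $e$ is unrevealed. For $i\in S_e$, the point returned for problem $i$ violates (3.11). So the method succeeds with probability at most $1/4$ on the random instance, and hence on some fixed instance. The theorem follows from (3.9) and $\delta=2\sigma^{1/p}\epsilon^{(p+1)/p}$. ∎

The main result follows.

**Theorem 4.** *For every set $B$ of $N$ points in the unit ball, every coupling $\mathcal K\subset R^N$ and $0<\epsilon\le1/(CN^2)$,*

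$$C^{-1}\Gamma(\mathcal K_B)\le\epsilon^2E(B,\epsilon)\le C\,\Gamma(\mathcal K_B)\log^3(2N),$$

$$C^{-1}\Gamma(\mathcal K)\le\epsilon^{(p+1)/p}E_p(\mathcal K,\epsilon)\le C\,\Gamma(\mathcal K)\log^3(2N).$$

*Here $C$ depends only on $L$ in the first line and only on $p$ in the second.*

*Proof.* The upper bounds follow from Theorem 2, since $\Lambda\le\Gamma\log_2^3(2N)$ and $N\le1/\epsilon$.

For the lower bounds, write $\Gamma=kd_k$. If $k=1$, a filter with one entry is a nested filter of margin one and weight one. If $k\ge2$, take a filter with $k$ entries and margin $d_k$, and give each singleton the weight $d_k$. Then $W=1+\Gamma$ and $d_k\ge1/N$. Apply Theorem 3. ∎

## 4. Examples and Remarks

When $kd_k$ is bounded by a growing power of $k$, the sums in (1.3) are geometric and the logarithms disappear.

**Corollary 1.** *Let $m\ge3$. Every $N$-point set $B$ in the unit ball of $R^m$ satisfies*
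$$E(B,\epsilon)\le C_LN^{1-2/m}\epsilon^{-2}\qquad(0<\epsilon\le1).$$
*Some such $B$ satisfies $E(B,\epsilon)\ge C^{-1}N^{1-2/m}\epsilon^{-2}$ for $\epsilon\le1/(CN^2)$. The constants do not depend on $m$. For $m\le2$, every $B$ has $\Gamma\le5$.*

*Proof.* Consider a filter with $k\ge2$ entries, margin $d>0$ and slopes $u_j$. Adding two instances of (1.2) gives $(u_j-u_i)^T(b_i-b_j)\ge2d$. Following Minty [15], pass to the points $b_i-u_i$. They lie in the ball of radius $3/2$, and

$$\|(b_i-u_i)-(b_j-u_j)\|^2\ge4(u_j-u_i)^T(b_i-b_j)\ge8d .$$

Comparing volumes gives $k\le(1+3/\sqrt{8d})^m$. As $d\le1$, we obtain $kd_k\le5k^{1-2/m}$. This proves the claim for $m\le2$. For $m\ge3$ the exponent is at least $1/3$, so $\Lambda\le CN^{1-2/m}$ and Theorem 2 applies.

Conversely, by volume the unit ball contains $N$ points at mutual distance at least $N^{-1/m}$. The functions $\ell^j(b)=(\|b_j\|^2-2b_j^Tb)/4$ satisfy $\ell^j(b_i)-\ell^i(b_i)=\|b_i-b_j\|^2/4$. So $\Gamma\ge N^{1-2/m}/4$, and Theorem 4 applies. ∎

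In particular, if $m\ge3$ and $N\ge\epsilon^{-m}$, the average number of evaluations per problem is bounded by a constant. No continuity of the solutions in $b$ is needed.

The next example shows that covering numbers do not determine the complexity, even up to logarithms.

**Example 1.** Let $Y=\{\sum_{t=1}^se_t4^{-t}:e_t\in\{0,1\}\}$ and $B=Y^4\subset R^4$, so that $N=16^s$. Let $B'$ be a planar $4^s\times4^s$ grid of spacing $4^{-s}/2$ in the unit ball. At every radius $h\le1$, both sets have covering numbers of order $\min\{N,h^{-2}\}$. By Corollary 1, $\Gamma(\mathcal K_{B'})\le5$.

List $Y$ as $y_1<\dots<y_{2^s}$; its gaps are at least $4^{-s}$. Choose affine functions $l_a$ of slope $-a2^{-s}/4$ so that $l_a$ and $l_{a+1}$ agree at $(y_a+y_{a+1})/2$. Then $l_{a'}(y_a)-l_a(y_a)\ge8^{-s-1}$ for $a'\ne a$. Sums of one such function in each coordinate form a filter on $B$ with $N$ entries and margin $8^{-s-1}$. Hence $\Gamma(\mathcal K_B)\ge N^{1/4}/8$.

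Route length is the right measure when only Lipschitz dependence on the index is known.

**Corollary 2.** *Give $\{1,\dots,N\}$, $N\ge2$, a metric of diameter at most one, with least positive distance $d$ and minimum spanning tree length $\tau$. Let $\mathcal K$ be the set of $1$-Lipschitz functions with values in $[0,1]$. For $\epsilon\le d/(C_pN)$, the complexity $E_p(\mathcal K,\epsilon)$ equals $(1+\tau)\epsilon^{-(p+1)/p}$ up to factors depending only on $p$.*

*Proof.* Use the solver of Theorem 2(b) along a route of length at most $2\tau$. By telescoping, the total descent is at most $2+2\tau$, which gives the upper bound.

For the lower bound, take $\ell^j=\operatorname{dist}(j,\cdot)$ and use the classical moat construction [13]. For $t>0$, join the points at distance at most $t$. For a proper subset $S$, let $a_S$ be the length of the interval of $t$ for which $S$ is a connected component. These components are disjoint or nested. Inequality (3.8) holds because $i$ and $j$ share a component once $t\ge\operatorname{dist}(i,j)$. By Kruskal's algorithm, $\tau$ is the integral over $t$ of the number of components minus one. Thus $\sum_Sa_S\ge\tau$, and Theorem 3 applies. ∎

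**Example 2.** On $\{0,1\}^s$, let two distinct strings whose longest common prefix has length $t$ be at distance $2^{-t}$. Among any $k\ge2$ strings, two are within distance $2/k$. The margin of a filter is at most the distance between any two of its indices, so $\Gamma\le2$. However, $\tau=s=\log_2N$. By Corollary 2, the factor $\log^3(2N)$ in the second line of Theorem 4 cannot be replaced by $o(\log N)$.

Table 1 collects these results for sufficiently small $\epsilon$.

**Table 1.** Cost of a family, in units of one worst-case problem

| Family | Lower bound | Upper bound |
|---|---|---|
| Any given $B$ or coupling | $\Omega(\Gamma)$ | $O(\Gamma\log^3 2N)$ |
| Hardest $B\subset R^m$, $m\ge3$ | $\Omega(N^{1-2/m})$ | $O(N^{1-2/m})$ |
| Any $B\subset R^2$ | $\Omega(1)$ | $O(\log^3 2N)$ |
| Lipschitz coupling | $\Omega(1+\tau)$ | $O(1+\tau)$ |

The results count evaluations only. Program (2.2) has about $N^2$ variables, Algorithm 1 uses the bound $L$, and no claim is made about running time. The lower bounds need small $\epsilon$ and large $n$.

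Two questions remain open. The best power of the logarithm for general couplings lies between one and three. It is also not settled here whether an arbitrary family with two constraints costs only a constant multiple of one problem.
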